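\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks
\begin{document}
\begin{frontmatter}

\title{Federated Learning with Client-Specific Step Sizes: Polynomial Rates Are Guaranteed Exactly When the Decay Exponents Are Non-Resonant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Federated learning is studied as a stochastic approximation in which client $i$ uses the step size $c^{(i)}n^{-\delta_i}$. Srihari, Paul and Bhikkaji showed that, for $\delta_i\in(3/4,1]$, bounded aggregated iterates follow an ODE on time windows of fixed length. That statement gives no rate, and the ODE omits every client whose exponent is not the smallest.

Here the rate is shown to depend on the arithmetic of the exponents. Let $\delta_i\in(2/3,1]$. Bounded iterates converge almost surely at a polynomial rate, for all real-analytic and possibly non-convex costs, if and only if there are no integers $k_i$ with $\sum_i k_i(1-\delta_i)=0$ and $\sum_i k_i\ne0$. If such a resonance exists, the worst-case convergence is only logarithmic. For given costs on a given ball, only finitely many resonances matter. The guaranteed rate exponent vanishes linearly as one of them is approached, and this order is sharp. The bound $2/3$ is sharp for subanalytic costs. An exact spacing condition on the exponents also determines when the clients omitted by the ODE constrain the limit in the order of their step sizes.
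\end{abstract}
\end{frontmatter}

\section{Introduction}

In federated learning (FL), several clients fit one model by exchanging parameters with a server while their data stay local \cite{mcmahan}. Suppose there are $L$ clients. Client $i$ has the expected cost $F^{(i)}:\R^d\to\R$ and observes $h^{(i)}=-\nabla F^{(i)}$ with a sampling error $M^{(i)}_{n+1}$. The server aggregates at integer instants $1\le\tau_0<\tau_1<\cdots$. Starting from a common model at $\tau_0$, the weights evolve by
\begin{equation}\label{alg}
\begin{aligned}
\tilde w^{(i)}_{n+1}&=w^{(i)}_n+a^{(i)}_n\big(h^{(i)}(w^{(i)}_n)+M^{(i)}_{n+1}\big),\qquad a_n^{(i)}=c^{(i)}n^{-\delta_i},\\
w^{(i)}_{n+1}&=\begin{cases}\frac1L\sum_j\tilde w^{(j)}_{n+1},& n+1\in\{\tau_1,\tau_2,\ldots\},\\ \tilde w^{(i)}_{n+1},&\text{otherwise.}\end{cases}
\end{aligned}
\end{equation}
Write $\bar w_n=\frac1L\sum_i w_n^{(i)}$, and number the clients so that $\delta_1\le\cdots\le\delta_L$.

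The main theorem of Srihari, Paul and Bhikkaji \cite{source} concerns periodic aggregation and $\delta_i\in(3/4,1]$. It says that, on windows of fixed length, bounded aggregated iterates almost surely track
\begin{equation}\label{ode}
\dot w=\frac1L\sum_{i=1}^Lp^{(i)}h^{(i)}(w),\qquad p^{(i)}=\lim_{n\to\infty}\frac{a^{(i)}_n}{a^{(1)}_n}.
\end{equation}
The equilibria of \eqref{ode} often form a continuum, as in over-parametrized models. A client with $p^{(i)}=0$ still has $\sum_n a_n^{(i)}=\infty$, so it can keep moving the model along that continuum. The ODE then determines neither how fast the iterates settle nor where.

This paper addresses both questions. Put $\beta_i=1-\delta_i$. A \emph{resonance} is a vector $k\in\mathbb Z^L$ with
\begin{equation}\label{res}
\sum_i k_i\beta_i=0,\qquad \sum_i k_i\neq0 .
\end{equation}
Its \emph{order} is $\|k\|_\infty$. It will be shown that a polynomial rate is guaranteed exactly when there is no resonance. Two clients with different exponents are resonant exactly when $\beta_2/\beta_1$ is rational. For example, a common exponent $0.8$ guarantees a polynomial rate, and so does a common exponent $0.9$. If one client uses $0.8$ and another uses $0.9$, the error can be of order $(\log n)^{-1/2}$, even without noise.

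\subsection{Related Work}

Federated averaging was introduced in \cite{mcmahan}. Wang et al.\ \cite{fednova} showed that unequal local work reweights its objective, and \cite{source} identified the weights produced by unequal tapering step sizes. Levin et al.\ \cite{levin} analyze decreasing steps with growing rounds for linear recursions.

For a single non-convex cost with non-isolated critical points, the standard tool is the {\L}ojasiewicz inequality. Tadi\'c \cite{tadic} used it to prove almost sure convergence of stochastic gradient descent for $\delta\in(3/4,1]$, with a polynomial rate when $\delta<1$. Dereich and Kassing \cite{dk} obtained convergence for $\delta>2/3$. Qiu, Ma, Li and Milzarek \cite{qiu} gave a framework that covers this range with finite variance, and that also yields iterate convergence and rates for federated averaging. These results concern one fixed objective with small errors. They do not cover unequal exponents, because the remaining clients then contribute a non-summable drift.

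Selection of minimizers by slowly vanishing weights is known in convex optimization; see Cabot \cite{cabot} and Attouch and Czarnecki \cite{ac}. Theorem~\ref{T3} below gives the exact condition for a non-convex counterpart.

The proofs borrow several ideas. Choosing a point of least gradient on each level set comes from Kurdyka \cite{kurdyka} and D'Acunto and Kurdyka \cite{dak}. The use of definable curves to control a slowly varying parameter is modelled on Kurdyka, Mostowski and Parusi\'nski \cite{kmp}. Adding the tail of an error integral to the energy is a device of Huang and Tak\'a\v c \cite{ht}. Consequence C4 is a uniform version of a known valuation property of subanalytic functions. The new step is to combine it with the scaling estimate \eqref{ray}, which produces the condition \eqref{res}.

\subsection{Contributions}

\begin{enumerate}
\item Finite-window tracking is strengthened to an almost sure polynomial rate for every client's last iterate, for all exponents outside finitely many hyperplanes (Theorem~\ref{T1}). Neither convexity nor isolated equilibria are assumed, and the rounds may grow in length.
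\item Every resonance destroys the polynomial rate for some polynomial costs. The linear loss of rate near a resonance is also attained (Theorem~\ref{T2}).
\item The effect of the clients with $p^{(i)}=0$ on the limit is described under a necessary and sufficient spacing condition (Theorem~\ref{T3}).
\item The range $\delta_1>2/3$ cannot be enlarged under the stated assumptions (Section~\ref{threshold}).
\end{enumerate}

Section~\ref{ass} lists the assumptions and Section~\ref{cons} derives the tools. Section~\ref{conv} states the theorems and proves the positive results. Section~\ref{ex} constructs the matching examples, and Section~\ref{end} concludes.

\section{Assumptions}\label{ass}

Throughout, \emph{subanalytic} means globally subanalytic.

\begin{enumerate}
\item[\bf A1.] Each $F^{(i)}$ is $C^1$ with a locally Lipschitz gradient.
\item[\bf A2.] $c^{(i)}>0$ and $1/2<\delta_1\le\cdots\le\delta_L\le1$. The instants $\tau_r$ are deterministic, and $\tau_{r+1}-\tau_r\le N\tau_r^{\nu}$ for some $N$ and some $0\le\nu<2\delta_1-1$.
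\item[\bf A3.] The iterates are bounded. More precisely, all conclusions are asserted almost surely on $\Omega_R=\{\sup_{n,i}\|w^{(i)}_n\|\le R\}$, for each $R$.
\item[\bf A4.] The iterates and errors are adapted to a filtration $(\mathcal F_n)$, and for some locally bounded function $\Sigma$,
\[
E[M^{(i)}_{n+1}\mid\mathcal F_n]=0,\qquad E[\|M^{(i)}_{n+1}\|^2\mid\mathcal F_n]\le\Sigma(w_n^{(i)}).
\]
\item[\bf A5.] The restriction of each $F^{(i)}$ to every closed ball is subanalytic.
\end{enumerate}

All real-analytic and all semialgebraic costs satisfy A5. Examples are the squared and cross-entropy losses of networks with sigmoid, tanh or softplus activations on finite datasets.

\subsection{Comparison of the assumptions}

The hypotheses of \cite{source} imply A1--A4, and these already give its tracking theorem (C2 below). A5 is an additional hypothesis. Some such condition is needed, since a bounded gradient trajectory of a $C^\infty$ cost may fail to converge \cite{palis}. Table~\ref{tab} compares the settings.

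\begin{table}[h]
\centering\scriptsize
\begin{tabular}{|l|c|c|c|}
\hline
 & Theorem~\ref{T1} & Srihari et al.\ \cite{source} & Tadi\'c \cite{tadic}\\ \hline
Unequal exponents & yes & yes & no\\ \hline
Range of exponents & $(2/3,1]$ & $(3/4,1]$ & $(3/4,1]$\\ \hline
Length of a round & may grow & fixed & one client\\ \hline
Geometric hypothesis & subanalytic & none & {\L}ojasiewicz\\ \hline
Bounded iterates & assumed & assumed & assumed\\ \hline
Conclusion & limit and rate & tracking & limit and rate\\ \hline
\end{tabular}
\caption{Hypotheses and conclusions of the closest results.}\label{tab}
\end{table}

\section{Consequence of Assumptions}\label{cons}

Fix $R$, and let $K$ be the closed ball of radius $R+1$ about the origin. Define
\begin{equation}\label{G}
P(x,T)=\sum_iT_iF^{(i)}(x),\qquad T_i(t)=\frac{c^{(i)}}Lt^{\beta_i},\qquad G(x,t)=P(x,T(t)).
\end{equation}
Gradients are taken in $x$, so $\frac1L\sum_i a_n^{(i)}h^{(i)}(x)=-\nabla G(x,n)/n$. The letters $C$ and $c$ denote positive constants that may change from line to line. In pathwise estimates they may depend on the path.

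\paragraph{\bf C1. Reduction to a perturbed flow}
Assume A1--A4, and let $0<\eta<2\delta_1-1-\nu$. There are random variables $\epsilon_n\ge0$ with
\begin{equation}\label{eps}
E\epsilon_n^2\le C\big(n^{-3\delta_1}+n^{2\nu-4\delta_1}\big)
\end{equation}
and a piecewise linear curve $y$ with the following properties, almost surely on $\Omega_R$. For large $n$ and $t\in(n,n+1)$, the point $y(t)$ is interior to $K$, and
\begin{gather}
\max_i\|w_n^{(i)}-y(n)\|=O(n^{-\eta/2}),\qquad \|\dot y(t)+\nabla G(\bar w_n,n)/n\|\le C\epsilon_n,\label{close}\\
\dot y(t)=-\nabla G(y(t),t)/t+e(t),\qquad \|e(t)\|\le C\epsilon_n.\label{flow}
\end{gather}

\begin{proof}
Write $\delta=\delta_1$. Let $I_n$ be the indicator that all iterates up to time $n$ have norm at most $R$. Put
\[
Z_r=\sum_i\sum_{\tau_r\le n<\tau_{r+1}}I_na_n^{(i)}\|h^{(i)}(w_n^{(i)})+M^{(i)}_{n+1}\|.
\]
On $\Omega_R$ one has $\|w_n^{(i)}-\bar w_n\|\le2Z_r$ throughout round $r$. Minkowski's inequality gives $EZ_r^2\le C(\tau_{r+1}-\tau_r)^2\tau_r^{-2\delta}$. Since $\tau_{r+1}\le(N+1)\tau_r$,
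\[
\sum_r\tau_r^\eta EZ_r^2\le C\sum_n n^{\eta+\nu-2\delta}<\infty .
\]
Hence $Z_r=O(\tau_r^{-\eta/2})$ almost surely.

Next filter the noise by setting $u_{\tau_0}=0$ and
\[
u_{n+1}=(1-n^{-\delta})u_n+\frac{I_n}L\sum_ia_n^{(i)}M^{(i)}_{n+1}.
\]
Then $E[\|u_{n+1}\|^2\mid\mathcal F_n]\le(1-n^{-\delta})^2\|u_n\|^2+Cn^{-2\delta}$. As $(n+1)^{-\delta}\ge n^{-\delta}(1-n^{-\delta})$, induction gives $E\|u_n\|^2\le Cn^{-\delta}$. Also $(1+1/n)^\eta(1-n^{-\delta})\le1$, so $n^\eta\|u_n\|^2+C\sum_{m\ge n}m^{\eta-2\delta}$ is a nonnegative supermartingale. Thus $\|u_n\|=O(n^{-\eta/2})$ almost surely.

Let $y$ interpolate $y(n)=\bar w_n-u_n$. For $n$ in round $r$, set $\epsilon_n=n^{-\delta}(Z_r+\|u_n\|+n^{-\delta})$. This satisfies \eqref{eps}. On $\Omega_R$,
\[
y(n+1)-y(n)=\frac1L\sum_ia_n^{(i)}h^{(i)}(w_n^{(i)})+n^{-\delta}u_n .
\]
With A1, this gives \eqref{close} and $\|y(t)-\bar w_n\|\le\|u_n\|+Cn^{-\delta}$ for large $n$. On $K$, the field $\nabla G/t$ has Lipschitz constant $O(t^{-\delta})$ and time derivative $O(t^{-1-\delta})$. This yields \eqref{flow}.
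\end{proof}

If $\delta_1>2/3$, then \eqref{eps} implies that, almost surely on $\Omega_R$,
\begin{equation}\label{err}
\sum_n n^{1+\eta}\epsilon_n^2<\infty,\qquad \int^\infty t^{1+\eta}\|e(t)\|^2dt<\infty
\end{equation}
for every $0<\eta<\eta_0:=\min\{3\delta_1-2,\ 2\delta_1-1-\nu\}$.

\paragraph{\bf C2. Tracking}
Let $\varphi_s$ be the flow of \eqref{ode}, and let $s_n=\sum_{j<n}a_j^{(1)}$. Under A1--A4, for each $S<\infty$,
\begin{equation}\label{track}
\sup\big\{\|\bar w_m-\varphi_{s_m-s_n}(\bar w_n)\|:\ m\ge n,\ s_m-s_n\le S\big\}\longrightarrow0 .
\end{equation}

\begin{proof}
Use the clock $s=\int a(t)dt$ with $a(t)=c^{(1)}t^{-\delta_1}$. At integer times it differs from $s_n$ by a convergent sequence. In this clock, $y$ solves \eqref{ode} with the additive error $o(1)+e/a$. A2 gives $2\nu<3\delta_1-1$, so $\sum n^{\delta_1}E\epsilon_n^2<\infty$ and $\int\|e/a\|^2ds<\infty$. The integral of the error over a window of bounded length therefore tends to zero. Apply Gronwall's inequality up to the exit time of the ODE solution from $K$. For large $n$, the resulting bound excludes an exit within the window and proves \eqref{track}.
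\end{proof}

\paragraph{\bf C3. Facts from tame geometry}
Call a set or function \emph{definable} if it is definable in the real field expanded by the subanalytic sets and all real powers. By A5, $G$ and $\nabla G$ are definable on $K\times(1,\infty)$. The following published results will be used.
\begin{enumerate}
\item[(i)] The subanalytic sets and the definable sets each form an o-minimal structure \cite{miller,vdd}. Each class is closed under first-order constructions and admits definable choice. In a family of subsets of $\R$ from either class, the number of components is uniformly bounded. Finitely many sets and functions admit a compatible decomposition into finitely many $C^1$ cells. On each cell, the functions and the cell boundaries are restrictions of $C^1$ functions of the same class defined on open sets.
\item[(ii)] A definable function of $t$ is $C^1$ for large $t$. It is eventually zero or asymptotic to $At^q$, with $A\neq0$ and $q\in\R$ \cite{miller}. If it is bounded, its derivative eventually has one sign and is integrable, and so is $O(t^{-1-\kappa})$ for some $\kappa>0$.
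\item[(iii)] \emph{Preparation} \cite{lr,vds}. If $\phi(x,v)$ is subanalytic on $\R^m\times\R$, this space is covered by finitely many subanalytic sets, on each of which $\phi=A(x)|v-B(x)|^qU(x,v)$. Here $A$ and $B$ are subanalytic, $q\in\mathbb Q$, and $1/2<U<2$.
\item[(iv)] If $g$ is positive, definable and $C^1$ on a bounded open set, there is $\vartheta\in(1/2,1)$ such that $g^\vartheta\le C\|\nabla g\|$ wherever $g$ is sufficiently small. This is \cite[Theorem 1]{kurdyka} combined with (ii).
\end{enumerate}
Partially defined functions are extended by zero, and $\sup\emptyset=0$.

\paragraph{\bf C4. Finitely many growth exponents}
Let $\phi:\R^m\times\R^j\to\R$ be subanalytic. There is a finite set $Q\subset\mathbb Q^j$ with the following property. For every $a\in\R^m$ and $\alpha\in\R^j$, the function $|\phi(a,t^{\alpha_1},\ldots,t^{\alpha_j})|$ is eventually zero, or is $\asymp t^{\langle q,\alpha\rangle}$ for some $q\in Q$. The set $Q$ does not depend on $a$ or $\alpha$.

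\begin{proof}
Use induction on $j$, the case $j=0$ being trivial. Apply C3(iii) in the last variable. The curve $(a,t^{\alpha_1},\ldots,t^{\alpha_j})$ is definable, so it eventually stays in one of the finitely many pieces. By induction, the functions $A$ and $B$ of that piece have finite exponent sets $Q_A$ and $Q_B$. Write $\alpha'=(\alpha_1,\ldots,\alpha_{j-1})$.

Suppose $\alpha_j\ne\langle q,\alpha'\rangle$ for all $q\in Q_B$. Then $|t^{\alpha_j}-B|$ has the order of its larger term. This leaves finitely many rational vectors for the exponent of $\phi$.

Otherwise $t^{\alpha_j}=\prod_{l<j}(t^{\alpha_l})^{q_l}$ for some $q\in Q_B$. In that case, apply the induction hypothesis to $\phi(a,T_1,\ldots,T_{j-1},\prod_{l<j}T_l^{q_l})$. These functions are subanalytic on the positive orthant, and there are finitely many of them.
\end{proof}

\paragraph{\bf C5. Bounded definable functions vary slowly}
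Let $V(x,t)$ be definable and bounded on a definable set $Z\subset K\times(1,\infty)$, and definable and $C^1$ near $Z$. Then, for some $\kappa>0$,
\begin{equation}\label{omega}
\omega_V(t):=\sup_{x:(x,t)\in Z}\min\Big\{1,\frac{|t\,\partial_tV(x,t)|}{1+\|\nabla V(x,t)\|}\Big\}=O(t^{-\kappa}).
\end{equation}

\begin{proof}
One may assume that $\omega_V$ is eventually positive. Choose a definable curve $x(t)$ that attains at least half of the supremum. Both $x(t)$ and $V(x(t),t)$ are bounded, so their derivatives are $O(t^{-1-\kappa})$ by C3(ii). Now use $\partial_tV=\frac d{dt}V(x(t),t)-\langle\nabla V,\dot x\rangle$.
\end{proof}

\paragraph{\bf C6. Nearly critical values}
For $T\in\R^L$ and $v$ in the interval $P(K,T)$, let
\[
m(T,v)=\min\{\|\nabla P(x,T)\|:\ x\in K,\ P(x,T)=v\}.
\]
Choose a subanalytic minimizer $\theta(T,v)\in K$. By cell decomposition, $\R^L$ splits into finitely many cells. Over each cell there are subanalytic $C^1$ functions $b_0<\cdots<b_\ell$ with $P(K,T)=[b_0(T),b_\ell(T)]$. The decomposition can be chosen so that, on each band $b_{j-1}(T)<v<b_j(T)$, the map $\theta$ is $C^1$ and the quantities $\partial_v\theta_1,\ldots,\partial_v\theta_d$ and $\|\partial_v\theta\|_1-1$ have constant signs.

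On such a band put $\Psi=\sum_l\operatorname{sgn}(\partial_v\theta_l)\theta_l$. Differentiating $P(\theta(T,v),T)=v$ in $v$ gives the last of the relations
\begin{equation}\label{psi}
|\Psi|\le d(R+1),\qquad \partial_v\Psi=\|\partial_v\theta\|_1,\qquad m\,\partial_v\Psi\ge1 .
\end{equation}
Summing over the bands shows that $\int dv/m(T,v)\le C_0$, with $C_0$ independent of $T$.

Let $J(T)=\{v:m(T,v)\le1\}$, and let $\chi(T)$ be its Lebesgue measure. The function $\chi$ is subanalytic, because $J(T)$ has a bounded number of components. For $\lambda>0$, linearity of $P$ in $T$ gives $J(\lambda T)=\lambda\{v:m(T,v)\le1/\lambda\}$. By Tonelli's theorem,
\begin{equation}\label{ray}
\int_0^\infty\chi(\lambda T)\frac{d\lambda}\lambda=\int\frac{dv}{m(T,v)}\le C_0\qquad\text{for all }T.
\end{equation}

\section{Convergence analysis}\label{conv}

For $\beta\ne0$ and an integer $H\ge1$, define the smallest divisor
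\[
\Delta_H=\min\big\{|\langle k,\beta\rangle|:\ k\in\mathbb Z^L,\ \|k\|_\infty\le H,\ \langle k,\beta\rangle\ne0\big\}.
\]

\begin{theorem}\label{T1}
Let the costs satisfy A1 and A5, and fix $R$. There is an integer $H\ge1$, depending only on the costs and $R$, with the following property. Whenever A2 and A4 hold with $\delta_1>2/3$, almost surely on $\Omega_R$ all local models converge to one equilibrium $w^*$ of \eqref{ode}, at these rates.
\begin{enumerate}
\item[(a)] If there is no resonance of order at most $H$, then $\max_i\|w_n^{(i)}-w^*\|=O(n^{-\rho})$ for every
\[
0<\rho<\tfrac12\min\{\Delta_H/H,\ 3\delta_1-2,\ 2\delta_1-1-\nu\}.
\]
\item[(b)] In all cases, $\max_i\|w_n^{(i)}-w^*\|=O((\log n)^{-\rho})$ for some, possibly random, $\rho>0$.
\end{enumerate}
For polynomial costs, $H$ can be chosen to depend only on $d$, $L$ and the degree.
\end{theorem}

\begin{theorem}\label{T2}
Let $\delta\in(2/3,1]^L$ have a resonance. There are polynomial costs such that, for every $s\in[0,\delta_1-2/3)$, algorithm \eqref{alg} with the exponents $\delta_i-s$ has a bounded, noise-free run satisfying, for large $n$,
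\[
\|\bar w_n-w^*\|\ge\begin{cases}c(\log n)^{-1/2},&s=0,\\ c\,n^{-s/2},&s>0.\end{cases}
\]
\end{theorem}

Together the two theorems give the criterion: \emph{exponents in $(2/3,1]$ guarantee a polynomial rate for all analytic costs if and only if they have no resonance.}

They also show that the linear dependence on $\Delta_H$ is optimal. Fix $H$ at least as large as the order of the resonance in Theorem~\ref{T2}. The shift by $s$ adds $s\sum_ik_i$ to $\langle k,\beta\rangle$. So for small $s>0$ there is no resonance of order at most $H$, and $\Delta_H\asymp s$.

Theorem~\ref{T2} is proved in Section~\ref{resex}. To prove Theorem~\ref{T1}, fix a path on which C1 and \eqref{err} hold. Below, $t$ is always sufficiently large, and differential inequalities hold almost everywhere.

\subsection{A moving reference level}

Let $\Phi(v,t)$ be bounded, definable and $C^1$, with $0\le\partial_v\Phi\le1$. Suppose its open domain contains $(G(y(t),t),t)$ for all large $t$. Put $V(x,t)=\Phi(G(x,t),t)$. By \eqref{flow}, C5 and Young's inequality,
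\begin{align}
t\frac d{dt}V(y(t),t)&\le-\partial_v\Phi\,\|\nabla G\|^2+\partial_v\Phi\,\|\nabla G\|\,(t\|e\|+\omega_V)+\omega_V\notag\\
&\le-\tfrac12\partial_v\Phi\,\|\nabla G\|^2+t^2\|e\|^2+2\omega_V.\label{desc}
\end{align}
After division by $t$, the last two terms are integrable, by \eqref{err} and \eqref{omega}. Since $V$ is bounded,
\begin{equation}\label{lim}
V(y(t),t)\ \text{converges}\qquad\text{and}\qquad\int^\infty\partial_v\Phi\,\|\nabla G\|^2\,\frac{dt}t<\infty .
\end{equation}

The definable curve $T(t)$ eventually stays in one cell of C6. Apply \eqref{lim} with $\Phi=z/\sqrt{1+z^2}$, where $z=v-b_j(T(t))$. It follows that each difference
\[
G(y(t),t)-b_j(T(t)),\qquad j=0,\ldots,\ell,
\]
has a limit in $[-\infty,\infty]$.

At least one of these limits is finite. Suppose not. The limit is then $+\infty$ for $j=0$ and $-\infty$ for $j=\ell$. Hence $G(y(t),t)$ eventually stays in one band, whose width tends to infinity. Since $\Psi$ is bounded and $\partial_v\Psi-1$ has constant sign there, $\partial_v\Psi<1$ on this band. By \eqref{psi}, along the path,
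\[
\partial_v\Psi\,\|\nabla G\|^2\ge\partial_v\Psi\,m^2\ge m\ge1 .
\]
This contradicts \eqref{lim} for $\Phi(v,t)=\Psi(T(t),v)$.

Thus there are a function $b$ from the finite list in C6 and a number $\gamma$ such that
\[
g(x,t):=G(x,t)-b(T(t))-\gamma\quad\text{satisfies}\quad \bar g(t):=g(y(t),t)\to0 .
\]
Let $\omega$ be the function \eqref{omega} for $g$ on $\{x\in K,\ |g|<1\}$. Then \eqref{desc} becomes
\begin{equation}\label{main}
t\,\bar g'(t)\le-\tfrac12\|\nabla G\|^2+t^2\|e\|^2+2\omega(t).
\end{equation}

\subsection{The role of resonance}\label{role}

The central claim is that, for $H$ large enough in terms of the costs and $R$,
\begin{equation}\label{thin}
\text{no resonance of order at most }H\quad\Longrightarrow\quad\chi(T(t))\to0 .
\end{equation}

For $U\in\R^L$ and $\chi_0>0$, consider the set
\[
\mathcal S(U,\chi_0)=\{\lambda>0:\ \chi(\lambda U)\ge\chi_0\}.
\]
By \eqref{ray}, the endpoints of each component are positive and finite, with ratio at most $e^{C_0/\chi_0}$. The number of components is uniformly bounded. Their right endpoints are therefore given by finitely many subanalytic functions $r_j(U,\chi_0)$.

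Suppose $\chi(T(t))\ge\chi_0>0$ along a sequence $t\to\infty$. Put
\[
U(t)=t^{-\beta_1}T(t)=\big(c^{(i)}t^{\beta_i-\beta_1}/L\big)_{i\le L}.
\]
Along that sequence, $t^{\beta_1}\in\mathcal S(U(t),\chi_0)$. So, for some $j$, $r_j(U(t),\chi_0)\asymp t^{\beta_1}$ along a subsequence. Apply C4 with $\alpha_i=\beta_i-\beta_1$, treating $\chi_0$ and the $c^{(i)}$ as parameters. It gives
\[
\beta_1-\sum_iq_i(\beta_i-\beta_1)=0,
\]
where $q$ lies in a finite subset of $\mathbb Q^L$ determined by the costs and $R$. The coefficients of this linear relation among the $\beta_i$ sum to one. Clearing denominators gives a resonance of bounded order. This proves \eqref{thin}.

\subsection{The polynomial rate}

For $\varepsilon\in(0,1)$, define
\[
\psi(t)=\sup\{|g(x,t)|:\ x\in K,\ |g(x,t)|\le\varepsilon,\ \|\nabla G(x,t)\|\le1\}.
\]
With a $C^1$ extension of $b$ from its cell, one has
\[
t\,\partial_tg=\sum_i\beta_iT_i\big(F^{(i)}(x)-\partial_{T_i}b(T)\big).
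\]
Hence $\omega$ and $\psi$ are subanalytic functions of $(t^{\beta_1},\ldots,t^{\beta_L})$ and the parameters $(\beta,(c^{(i)})_i,\gamma,\varepsilon)$. There are finitely many such functions, one pair for each $b$. They depend only on the costs and $R$.

Enlarge $H$ so that every exponent vector assigned to them by C4 has the form $k/D$, with $k\in\mathbb Z^L$, $\|k\|_\infty\le H$ and $1\le D\le H$. This fixes $H$. By C4, if $\omega$ or $\psi$ tends to zero, then it is $O(t^{-\Delta})$, where $\Delta=\Delta_H/H$.

Now assume there is no resonance of order at most $H$. Then every $\beta_i$ is positive, so $0<\Delta\le\beta_1<1/3$. By C5, $\omega\to0$.

For large $t$, the set $J(T(t))-b(T(t))-\gamma$ is a union of a fixed number of possibly degenerate intervals with definable endpoints. By \eqref{thin}, the two endpoints of each interval have a common limit in $[-\infty,\infty]$. Choose $\varepsilon$ smaller than the modulus of every nonzero such limit. Then $\psi\to0$.

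Thus $\omega$ and $\psi$ are both $O(t^{-\Delta})$. Separating the cases $\|\nabla G\|\le1$ and $\|\nabla G\|>1$ gives
\begin{equation}\label{PL}
|\bar g(t)|\le\|\nabla G(y(t),t)\|^2+Ct^{-\Delta}.
\end{equation}
Let $\eta=2\rho<\min\{\Delta,\eta_0\}$. Since $\eta<1/3$, \eqref{main} and \eqref{PL} yield
\[
\frac d{dt}\big(t^\eta\bar g\big)\le-\tfrac16t^{\eta-1}\|\nabla G\|^2+t^{1+\eta}\|e\|^2+Ct^{\eta-1-\Delta}.
\]
The last two terms are integrable. Dividing \eqref{main} by $t$ and integrating to infinity also gives $\bar g(t)\ge-Ct^{-\eta}$. Therefore $\int^\infty t^{\eta-1}\|\nabla G\|^2dt<\infty$. By \eqref{flow} and \eqref{err}, $\int^\infty t^{1+\eta}\|\dot y\|^2dt<\infty$. The Cauchy--Schwarz inequality now gives
\[
\int_t^\infty\|\dot y(s)\|\,ds=O(t^{-\eta/2}).
\]
With \eqref{close}, this proves convergence at the rate in (a).

For polynomial costs of bounded degree, carry their coefficients and $R$ as additional parameters in C6 and C4. All the sets involved are subanalytic jointly in these parameters. The constant $C_0$ may depend on them, but it does not enter $H$. Hence one $H$ serves the whole family.

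\subsection{Arbitrary exponents}

Choose $\kappa>0$ so that $2\kappa<\eta_0$ and $\omega\le t^{-2\kappa}$ for large $t$. In the variable $\zeta=t^{-\kappa}$, one has $|\partial_\zeta g|\le\kappa^{-1}\zeta(1+\|\nabla G\|)$ where $|g|<1$. Apply C3(iv) to $|g|$ on the bounded open set of pairs $(x,\zeta)$ with $x$ interior to $K$, $\zeta>0$ small and $0<|g|<1$. This gives
\[
|\bar g(t)|^\vartheta\le C\Lambda(t),\qquad \Lambda(t):=\|\nabla G(y(t),t)\|+t^{-\kappa}.
\]
Set
\[
W(t)=\bar g(t)+t^{-2\kappa}+\int_t^\infty\big(s\|e(s)\|^2+2\omega(s)/s\big)\,ds .
\]
By \eqref{main}, $tW'\le-c\Lambda^2$. As $W\to0$, it is positive. Also $W\le|\bar g|+Ct^{-2\kappa}$ and $\vartheta>1/2$, so $W^\vartheta\le C\Lambda$. Hence
\[
tW'\le-cW^{2\vartheta},\qquad (W^{1-\vartheta})'\le-c\Lambda/t .
\]
Integration gives $\int_t^\infty\Lambda(s)\,ds/s=O((\log t)^{-(1-\vartheta)/(2\vartheta-1)})$. Together with \eqref{close}, \eqref{flow} and \eqref{err}, this proves convergence at the rate in (b).

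Since $\int\|\dot y\|$ and $\sum\epsilon_n$ are finite, \eqref{close} gives $\sum_n\|\nabla G(\bar w_n,n)\|/n<\infty$. Therefore
\begin{equation}\label{bal}
\sum_ia_n^{(i)}h^{(i)}(\bar w_n)=o(1/n)\quad\text{along a subsequence.}
\end{equation}
Dividing by $a_n^{(1)}$ shows that $w^*$ is an equilibrium of \eqref{ode}. This completes the proof of Theorem~\ref{T1}. \qed

\subsection{Clients with vanishing weight}

Let $\delta_{[1]}<\delta_{[2]}<\cdots$ be the distinct exponents, and define the group costs
\[
F_{[l]}=\frac1L\sum_{i:\ \delta_i=\delta_{[l]}}c^{(i)}F^{(i)}.
\]
The ODE \eqref{ode} involves only $F_{[1]}$.

For analytic costs, call $w^*$ \emph{regular to depth $j$} if there are analytic manifolds $\mathcal M_0\supset\cdots\supset\mathcal M_j\ni w^*$ with the following properties. The set $\mathcal M_0$ is a neighborhood of $w^*$. For $1\le l\le j$, $\mathcal M_l$ is the critical set of $F_{[l]}|_{\mathcal M_{l-1}}$, and the Hessian of this restriction at $w^*$ has kernel $T_{w^*}\mathcal M_l$.

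\begin{theorem}\label{T3}
In the setting of Theorem~\ref{T1}, let the costs be real-analytic.
\begin{enumerate}
\item[(a)] Fix a group $j\ge2$, and suppose that
\begin{equation}\label{gap}
\delta_{[j]}-\delta_{[l]}<\delta_{[l]}-\delta_{[l-1]}\qquad\text{for all }2\le l<j.
\end{equation}
If $w^*$ is regular to depth $j-1$, then it is a critical point of $F_{[j]}|_{\mathcal M_{j-1}}$. For every choice of exponents violating \eqref{gap}, this conclusion fails for some analytic costs and some bounded run.
\item[(b)] If the costs are also convex, then, for any spacing, $w^*$ lies in every set $S_l=\arg\min_{S_{l-1}}F_{[l]}$, where $S_0=\R^d$.
\end{enumerate}
\end{theorem}

Condition \eqref{gap} is empty for $j=2$. Part (b) includes linear regression with singular feature covariances.

\begin{proof}
Put $\lambda_l=n^{-\delta_{[l]}}\ge1/n$, and work along the subsequence in \eqref{bal}.

(a) Choose blocks of local coordinates $(x_1,\ldots,x_j)$, centered at $w^*$, in which $\mathcal M_l=\{x_1=\cdots=x_l=0\}$ for $l<j$. Blocks may be empty. Let $\partial_l$ denote the derivative in $x_l$.

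For $k<l\le j$, both $\partial_kF_{[k]}$ and $\partial_lF_{[k]}$ vanish on $\mathcal M_k$, and hence so does $\partial_k\partial_lF_{[k]}$. Taylor's formula and the Hessian condition give, near $w^*$,
\begin{align*}
\|\partial_lF_{[k]}\|&\le C\Big(\|x_k\|^2+\sum_{r<k}\|x_r\|\Big),&&k<l\le j,\\
\|\partial_lF_{[l]}\|&\ge c\|x_l\|-C\sum_{r<l}\|x_r\|,&&l<j.
\end{align*}
By \eqref{bal}, $\sum_k\lambda_k\partial_lF_{[k]}=o(\lambda_j)$ at $\bar w_n$, for each $l\le j$.

Fix $l\le j$, and suppose inductively that the coordinates of $\bar w_n$ satisfy $\|x_k\|=O(\lambda_{k+1}/\lambda_k)$ for all $k<l$. Then
\[
\sum_{k<l}\lambda_k\|\partial_lF_{[k]}\|+\lambda_l\sum_{r<l}\|x_r\|\le C\sum_{k<l}\frac{\lambda_{k+1}^2}{\lambda_k}=o(\lambda_j).
\]
The last step uses \eqref{gap} when $k+1<j$, and $\lambda_j=o(\lambda_{j-1})$ when $k+1=j$. If $l<j$, it follows that $\lambda_l\|x_l\|=O(\lambda_{l+1})$, which continues the induction. If $l=j$, it follows that $\lambda_j\partial_jF_{[j]}=o(\lambda_j)$, so $\partial_jF_{[j]}(w^*)=0$. The converse is proved in Section~\ref{gapex}.

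(b) Suppose inductively that $S_{l-1}=w^*+\mathcal V$ for a linear space $\mathcal V$, and that $F_{[1]},\ldots,F_{[l-1]}$ are invariant under translation by $\mathcal V$. Project \eqref{bal} onto $\mathcal V$ and divide by $\lambda_l$. This gives $\nabla F_{[l]}(w^*)\perp\mathcal V$, so $w^*\in S_l$. An analytic function that is constant on a segment is constant on its whole line, so the convex set $S_l$ is affine. A finite convex function that is constant on a line is invariant in the direction of that line. This continues the induction.
\end{proof}

\section{Examples}\label{ex}

This section proves the negative statements. In each example the server aggregates after every step and $\tau_0$ is large. The recursion is then
\[
\bar w_{n+1}=\bar w_n-\sum_ln^{-\delta_{[l]}}\nabla F_{[l]}(\bar w_n)+\text{noise},
\]
and the group costs may be prescribed freely.

\subsection{Resonant step sizes: proof of Theorem~\ref{T2}}\label{resex}

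We construct $f=\sum_lt^{-\delta_{[l]}}F_{[l]}$. With the exponents $\delta_i-s$ and no noise, the $n$th step is $-n^s\nabla f(\cdot,n)$. It suffices to find a bounded run in which one coordinate $z_n\in(0,1]$ obeys
\begin{equation}\label{slow}
z_{n+1}=z_n-(4+o(1))\,n^{s-1}z_n^3 .
\end{equation}
Indeed, \eqref{slow} gives $z_{n+1}^{-2}-z_n^{-2}=(8+o(1))n^{s-1}$. Thus $z_n\sim(8\log n)^{-1/2}$ if $s=0$, and $z_n\asymp n^{-s/2}$ if $s>0$.

If $\delta_L=1$, take $f=z^4/t$ and start at $z=1$. Now let $\delta_L<1$, and take a resonance $k$ with $D=\sum_ik_i>0$. Then $\sum_ik_i(\delta_i-\delta_1)=D(1-\delta_1)$. Use the variables $X=(u_1,\ldots,u_L,v)$ and $z$. For an integer $p\ge2$, set
\begin{gather*}
A(u)=\prod_{k_i>0}u_i^{k_i},\qquad B(u)=\prod_{k_i<0}u_i^{-k_i},\qquad f=f_0(X,t)+t^{-\delta_1}v^pz^4,\\
f_0=\sum_i\Big(t^{-\delta_1}\frac{u_i^{pD+1}}{pD+1}-t^{-\delta_i}u_i\Big)+\tfrac12t^{-\delta_L}\big(B(u)v-A(u)\big)^2 .
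\end{gather*}
The function $f_0(\cdot,t)$ has the critical point $X^*(t)$ given by
\[
u_i^*=t^{-(\delta_i-\delta_1)/(pD)},\qquad v^*=A(u^*)/B(u^*)=t^{-(1-\delta_1)/p}.
\]
Note that $t^{-\delta_1}(v^*)^p=1/t$ and $\|\dot X^*\|=O(1/t)$.

Put $\sigma=(1-\delta_L)/2$. Choose $p$ so large that $u_i^*$, $v^*$ and $B(u^*)^2$ are all at least $t^{-\sigma/3}$. On the ball $\|X-X^*(t)\|\le t^{-\sigma}$, each coordinate is $1+o(1)$ times its central value, and $Bv-A=O(t^{-\sigma})$. Let $\zeta=\nabla_u(Bv-A)$, which is bounded there. For large $t$ and any direction $\xi=(\xi_u,\xi_v)$,
\begin{align*}
\nabla^2f_0[\xi,\xi]&\ge t^{-\delta_L}\big(\|\xi_u\|^2+(B\xi_v+\langle\zeta,\xi_u\rangle)^2-Ct^{-\sigma}\|\xi\|^2\big)\\
&\ge t^{-\delta_L}(cB^2-Ct^{-\sigma})\|\xi\|^2\ \ge\ c\,t^{-1+5\sigma/3}\|\xi\|^2 .
\end{align*}
Also $\|t^s\nabla^2f_0\|=O(t^{s-\delta_1})\to0$. On this ball, the step $-n^s\nabla f_0$ therefore contracts the distance to $X^*(n)$ by the factor $1-cn^{s-1+5\sigma/3}$. For $|z|\le1$, the remaining term of $f$ moves $X$ by $O(n^{s-1+\sigma/3})$.

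Consequently, if $\|X_n-X^*(n)\|\le n^{-\sigma}$ and $z_n\in(0,1]$, then for large $n$,
\[
\|X_{n+1}-X^*(n+1)\|\le n^{-\sigma}-cn^{s-1+2\sigma/3}+Cn^{s-1+\sigma/3}\le(n+1)^{-\sigma}.
\]
Moreover $n^{-\delta_1}v_n^p=(1+o(1))/n$. So \eqref{slow} holds and $z_{n+1}\in(0,1]$. Starting at $(X^*(\tau_0),1)$ completes the proof. \qed

\subsection{A group that is overruled}\label{gapex}

Suppose \eqref{gap} fails at $l$, so that $\lambda_l^2/\lambda_{l-1}\ge\lambda_j$. On $\R^2$, take
\[
F_{[l-1]}=x^2/2,\qquad F_{[l]}=-x(2+\sin z),\qquad F_{[j]}=z^2/2 .
\]
Let the other group costs and the noise vanish. Then
\begin{align*}
x_{n+1}&=(1-\lambda_{l-1})x_n+\lambda_l(2+\sin z_n),\\
z_{n+1}&=(1-\lambda_j)z_n+\lambda_lx_n\cos z_n .
\end{align*}
Once $3\lambda_l\le1$, the rectangle $[0,3]\times[0,\pi/2]$ is invariant. A run started there converges to some $(x^*,z^*)$, by Theorem~\ref{T1}.

The first coordinate of \eqref{bal} gives $x_n=(2+\sin z^*+o(1))\lambda_l/\lambda_{l-1}$ along the subsequence. Thus $x^*=0$, and the limit is regular to depth $j-1$, with $\mathcal M_{j-1}=\{x=0\}$. The only critical point of $F_{[j]}$ on this line is $z=0$. If $z^*=0$, the second coordinate of \eqref{bal} would give $(2+o(1))\lambda_l^2/\lambda_{l-1}=o(\lambda_j)$, which is false. This proves the converse in Theorem~\ref{T3}(a). \qed

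\subsection{Step sizes with $\delta_1\le2/3$}\label{threshold}

Let $L=2$ and $\delta=\delta_1\in(1/2,2/3]$. Take any $\alpha=\delta_2-\delta_1$ in the nonempty interval $[\delta/4,(1-\delta)/2]$. If $\delta<2/3$, this allows non-resonant exponents. We construct costs and noise satisfying A1--A5 for which the iterates almost surely do not converge.

Let $S$ be a semialgebraic $C^2$ function with $S(r)=\operatorname{sgn}r$ for $|r|\ge1$. In the variables $(u,v,x)$, put
\[
F_{[1]}=\tfrac12u^2\big[1+49v^2+(x-S(v/u))^2\big],\qquad F_{[2]}=-u,
\]
with $F_{[1]}=0$ at $u=0$. The functions $u^2S(v/u)$ and $u^2S(v/u)^2$ have first derivatives $O(|u|)$ and bounded second derivatives for $u\ne0$. Hence A1 and A5 hold.

The run will start in, and preserve, the conditions
\begin{equation}\label{inv}
\tfrac17\le n^\alpha u_n\le2,\qquad |v_n|=2n^{-\alpha},\qquad |x_n|\le1 .
\end{equation}
Under \eqref{inv}, $S(v_n/u_n)=\varsigma_n:=\operatorname{sgn}v_n$ and $S'(v_n/u_n)=0$. Noise will act only on $v$. Thus
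\begin{align*}
u_{n+1}&=(1-\Lambda_nn^{-\delta})u_n+n^{-\delta-\alpha},\\
x_{n+1}-\varsigma_n&=(1-n^{-\delta}u_n^2)(x_n-\varsigma_n),
\end{align*}
where $\Lambda_n=1+49v_n^2+(x_n-\varsigma_n)^2\in[1,6]$ for large $n$. The second equation preserves $|x_n|\le1$. The first gives $1/7\le(n+1)^\alpha u_{n+1}\le(1+1/n)(2-n^{-\delta})\le2$.

Set $|v_{n+1}|=2(n+1)^{-\alpha}$, and reverse the sign of $v$ with conditional probability
\[
\pi_n=\tfrac12\big[1-(1-49n^{-\delta}u_n^2)(1+1/n)^\alpha\big].
\]
With $\gamma_n=n^{-\delta-2\alpha}\ge1/n$, condition \eqref{inv} gives $\gamma_n/4\le\pi_n\le98\gamma_n$. The conditional mean of $v_{n+1}$ is $(1-49n^{-\delta}u_n^2)v_n$, which is exactly the gradient step. Its conditional variance is $O(\gamma_nn^{-2\alpha})=O(n^{-2\delta})$, because $4\alpha\ge\delta$. So this transition is produced by an error of client 1 that satisfies A4, and the run is bounded.

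Cut time into consecutive blocks on which $\sum\gamma_n\in[100,101]$, and fix a sign $\varsigma$. Consider the event that $\varsigma_n$ takes the value $\varsigma$ during a given block and keeps it to the end of the following block. By the bounds on $\pi_n$, its probability given the past is at least a positive constant. Since $n^{-\delta}u_n^2\ge\gamma_n/49$, this event forces $|x_n-\varsigma|\le2e^{-100/49}<1/2$ at the end of the second block.

By the conditional Borel--Cantelli lemma, this happens infinitely often for each sign. Hence $x_n$ almost surely has no limit, although the tracking property \eqref{track} holds. \qed

\section{Conclusion}\label{end}

With client-specific decay exponents, the limiting ODE describes only the fastest time scale of federated learning. For subanalytic costs and exponents above $2/3$, the long-run behavior depends on two further properties of the exponents. The absence of resonances \eqref{res} is necessary and sufficient for a guaranteed polynomial rate. For analytic costs, the spacing condition \eqref{gap} is necessary and sufficient for a later group to be guaranteed to constrain a regular limit.

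\paragraph{\bf Future Directions}
The proof gives no explicit value of $H$, and the constant multiplying $\Delta_H$ is not claimed to be optimal. An effective bound for a given architecture would make Theorem~\ref{T1} a rule for choosing exponents. Boundedness of the iterates remains a hypothesis, as in \cite{source}. The example of Section~\ref{threshold} is not $C^2$ and has no uniform bound on higher noise moments, so it does not settle the threshold for smoother costs or lighter tails.

\end{document}
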